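# Finding All Descendants of a Sensitive Attribute: Log-Log Many Tests per Variable for Bounded Sibling Cliques, with Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactually fair learning on a Completed Partially Directed Acyclic Graph (CPDAG) begins by sorting variables into definite descendants, possible descendants and definite non-descendants of the sensitive attribute. Given the local structure around that attribute, CF-ICG (Su et al. 2026) spends up to $m+2$ conditional independence tests on each of the $n$ non-adjacent variables, where $m$ counts the maximal cliques among the attribute's siblings. We study how far this can be improved, assuming no hidden variables and an exact oracle for independence between sets of variables.

If sibling cliques have at most $\omega$ vertices, we classify all variables deterministically with $O(\omega^4(n\log\log m+\log^2 m))$ tests. For fixed $\omega$ and $n\ge\log^2m$, we prove matching deterministic lower bounds in two settings. One holds for every sibling graph and a class of tests that includes ours. The other holds for arbitrary tests when the siblings are pairwise non-adjacent and $n\le m^{1-\varepsilon}$. Some bound on $\omega$ is necessary: one sibling graph forces $\Omega(n\log m)$ tests for all $n\ge m$, even for randomized algorithms with arbitrary tests. On that graph, deterministic non-adaptive algorithms need $n(m-1)$ tests.

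## Introduction

Counterfactual fairness asks that a prediction stay the same had an individual's sensitive attribute $S$ been different (Kusner et al. 2017). When only a CPDAG is available, methods that pursue this goal must work out which variables $S$ affects. FairRelax (Zuo et al. 2022) discards the definite descendants of $S$. CF-ICG (Su et al. 2026) builds its fairness constraints from the definite and possible descendants.

Procedures for this step fall into two categories. *Global* procedures examine paths in a fully learned graph (Zuo et al. 2022). *Local* procedures combine the neighborhood of $S$ with further independence tests. The local criterion is due to Fang et al. (2022), and Zheng, Liu, and He (2024) extended it to background knowledge. CF-ICG applies it to each variable in turn, with one test per maximal clique of siblings and two more.

Tests can also be shared between variables. Galhotra et al. (2022) introduced group testing into causally fair feature selection, which saves tests when few features are flagged. We seek a saving however many variables belong to each class. Lower bounds are known for learning or testing a whole equivalence class (Mokhtarian et al. 2020; Zhang, Shiragur, and Uhler 2024; Franquesa Monés, Zhang, and Uhler 2026), but they do not address the work that remains once the local structure is given.

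An example shows where a saving can come from. Suppose that $S$ has $m$ pairwise non-adjacent siblings, and that every other variable has only siblings as parents. A variable is then a definite descendant exactly when it has at least two parents. Locating even one parent takes $\log m$ bits. Instead, divide the siblings into two halves, and test the halves for independence given $S$ and a whole batch of variables. The answer tells whether some member of the batch has a parent in each half, without locating any parent.

In a general graph this idea meets two obstacles. *First*, one member of the batch may lie on the path to another, so that conditioning hides a definite descendant. *Second*, two members may share an ancestor, so that conditioning connects the halves although neither member is a definite descendant. We overcome both obstacles and then establish limits on further savings. Our contributions are as follows:

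- **Joint Identification Criterion.** We give a condition under which one test examines a whole batch exactly, in an arbitrary DAG (Proposition 1).
- **Log-Log Algorithm.** For fixed $\omega$ and $n\ge\log^2m$, an average of $O(\log\log m)$ tests per variable suffices (Theorem 2).
- **Matching Lower Bound.** Deterministic algorithms need this many tests on every such sibling graph if they use *covering* tests, a class containing ours and those of CF-ICG. The same holds for arbitrary tests if the sibling graph is edgeless and $n\le m^{1-\varepsilon}$ (Theorem 3).
- **Limits for Large Cliques.** On one sibling graph with $\omega=m-1$, randomized algorithms need $\Omega(\log m)$ arbitrary tests per variable for all $n\ge m$ (Theorem 4). On that graph, the count of CF-ICG is within three tests per variable of the best deterministic non-adaptive count (Theorem 5).

## Preliminaries

### Causal Graphs

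The causal model is an unknown DAG on the observed variables, with CPDAG $\mathcal G^*$. The *family* of a vertex consists of the vertex and its parents. The *moral graph* of a DAG is the undirected graph obtained by making every family a clique. Every vertex is its own ancestor and descendant. We use four standard facts.

- **(F1)** Two DAGs are Markov equivalent iff they have the same skeleton and v-structures (Verma and Pearl 1990).
- **(F2)** The undirected components of $\mathcal G^*$ are chordal, and all vertices of a component have the same parents in $\mathcal G^*$. Orienting each component acyclically and without v-structures gives a DAG in the class (Andersson, Madigan, and Perlman 1997).
- **(F3)** $Z$ d-separates $A$ from $A'$ iff it separates them in the moral graph of the sub-DAG on the ancestors of $A\cup A'\cup Z$ (Lauritzen et al. 1990).
- **(F4)** Lexicographic breadth-first search from any vertex of a connected chordal graph lists that vertex first and its neighbors next. In this order, the earlier neighbors of every vertex form a clique (Rose, Tarjan, and Lueker 1976).

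### Descendant Identification

Let $P$ be the parents of $S$ in $\mathcal G^*$, and let $B$ be its siblings, that is, its undirected neighbors. Put $R=B\cup\{S\}$. The *sibling graph* $H$ is the chordal graph induced on $B$. It has $m$ maximal cliques, the largest of size $\omega$. We assume $m\ge4$ and take logarithms to base 2. The *local structure* consists of $P$, $H$ and the children of $S$.

A variable is a *definite descendant*, a *possible descendant* or a *definite non-descendant* if it descends from $S$ in all, some but not all, or none of the DAGs in the class. The local structure already classifies the neighbors of $S$. Let $W$ be the set of the $n$ remaining variables other than $S$.

**Definition 1 (Tests).** *A test consists of disjoint sets $A,A',Z$, with $A$ and $A'$ nonempty. It reports whether the d-separation $A\perp A'\mid Z$ holds. It* mentions *the variables in $A\cup A'\cup Z$. It is* covering *if $S\notin Z$ or it mentions every sibling.*

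Under the Markov and faithfulness assumptions, these are exact conditional independence tests. An algorithm receives the local structure and must classify $W$. As in Su et al. (2026), its cost is the number of further tests. Their procedure rests on the following result.

**Theorem 1 (Fang et al. 2022).** *A variable $X\in W$ is a definite non-descendant iff $S\perp X\mid P$. It is a definite descendant iff $S\not\perp X\mid P\cup B$, or $S\not\perp X\mid P\cup M$ for every maximal clique $M$ of $H$.*

## The Proposed Method

### Overview

We first reduce the task to deciding, for a few induced subgraphs of $H$, whether a variable is reached from two different components. We then give a test that answers this question for a suitable batch. Finally, we show that suitable batches can be formed while learning little about each variable. All proofs are in the Appendix.

### Joint Identification Criterion

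Call a DAG in the class *$S$-first* if:

- the parents of $S$ are exactly $P$;
- the parents of every sibling lie in $P\cup R$, and those in $B$ form a clique.

Such a DAG exists by (F2) and (F4). We fix one for the analysis, and the algorithm does not need to know it.

**Definition 2 (Source set).** *For $X\notin R$, let $C(X)$ be the set of $v\in R$ that have a directed path to $X$ whose other vertices lie outside $R$.*

The source set plays the role of the critical set of Fang and He (2020). It lets us restate Theorem 1 as follows.

**Lemma 1.** *For $Z\subseteq B$ and nonempty $T\subseteq W$,*
$$S\perp T\mid P\cup Z\iff C(X)\subseteq Z\ \text{ for all }X\in T.\tag{1}$$
*Hence $X\in W$ is a definite non-descendant iff $C(X)=\emptyset$. It is a definite descendant iff $C(X)$ contains $S$ or two non-adjacent siblings.*

Non-adjacent siblings can be separated by few induced subgraphs. This follows from the known star colorings of chordal graphs (Albertson et al. 2004).

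**Lemma 2.** *One can compute in polynomial time a family $\mathcal I$ of at most $\omega^4$ subsets of $B$ such that any two non-adjacent siblings lie in different components of $H[I]$ for some $I\in\mathcal I$.*

Fix $I\in\mathcal I$ and put $W_0=\{X\in W:C(X)\subseteq B\setminus I\}$. Call $X\in W\setminus W_0$ *active* if $C(X)\subseteq B$. Call an active variable *split* if $C(X)$ meets two components of $H[I]$.

**Proposition 1.** *Let $T$ be a set of active variables whose sets $C(X)\cap I$ are pairwise disjoint. Partition $I$ into nonempty sets $I'$ and $I''$, each a union of components of $H[I]$. Then*
$$I'\perp I''\mid P\cup\{S\}\cup(B\setminus I)\cup W_0\cup T\tag{2}$$
*holds iff no $X\in T$ has a source set that meets both $I'$ and $I''$.*

Disjointness prevents members of $T$ from blocking one another. Conditioning on $W_0$ blocks the shared ancestors in $W$ that remain. These two measures remove the two obstacles of the Introduction.

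### Finding All Descendants

Both (1) and (2) are group tests: they report whether $T$ contains a member with some property, called a *defective*. Recursive halving finds all $d$ defectives among $s$ items with
$$O\bigl(1+d\log(2s/d)\bigr)\tag{3}$$
tests, where the second term is zero if $d=0$ (Du and Hwang 2000).

Different components of $H[I]$ meet different maximal cliques of $H$, so there are at most $m$ components. Give them distinct codes in $\{0,1\}^k$, where $k=\lceil\log m\rceil$. For a binary string $\sigma$, let $I_\sigma$ be the union of the components whose codes begin with $\sigma$. A *group* $(G,\sigma)$ is a set of active variables with $C(X)\cap I\subseteq I_\sigma$ for all $X\in G$.

**Algorithm 1: Classify all variables with joint tests**

**Input:** The local structure and a test oracle.
**Output:** The class of every variable in $W$.

1. Apply (1) to each variable, with $Z=\emptyset$ and with $Z=B$. This finds the variables with $C(X)=\emptyset$ and those with $S\in C(X)$.
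2. For each $I\in\mathcal I$, find $W_0$ with one test per variable. Divide the active variables into as few batches of size at most $k^2$ as possible. Treat each batch as follows.
   - **Refinement.** Start with the batch as one group, with the empty string. While some group has $|G|>k$ and $|\sigma|<k$, use (1) to find
   $$G_e=\{X\in G:C(X)\cap I\subseteq I_{\sigma e}\},\qquad e=0,1.$$
   Mark the other members of $G$ as split. Replace the group by $(G_0,\sigma0)$ and $(G_1,\sigma1)$.
   - **Joint testing.** Discard the groups with $|\sigma|=k$. Distribute the remaining variables among sets $T_1,\dots,T_k$, each with at most one member of every group. For each $T_i$ and each position $j\le k$, partition $I$ by the $j$th bit of the code. If both parts are nonempty, use (2) with halving to find the members whose source sets meet both parts. Mark them as split and remove them from $T_i$.
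3. Declare $X$ a definite non-descendant if $C(X)=\emptyset$. Declare it a definite descendant if $S\in C(X)$ or it was ever marked split. Otherwise declare it a possible descendant.

**Theorem 2.** *For every DAG, Algorithm 1 classifies $W$ correctly. It can be implemented deterministically, in polynomial time, with $O(\omega^4(n\log\log m+\log^2m))$ tests, all of them covering.*

Refinement stops once the groups are small, so it spends only $O(\log k)$ tests per variable on codes of length $k$. The cost of checking all $k$ positions is then shared across the batch.

## Lower Bounds

Throughout this section, $S$ has no parents or children in $\mathcal G^*$. An algorithm must work for all DAGs with the stated local structure, and its cost is its largest number of tests on any run. Every bound holds even if only the definite descendants are required, so it also applies to computing the feature set of FairRelax.

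### Bounded Cliques

**Theorem 3.** *Consider a deterministic algorithm in either of the following settings.*

1. *$H$ is any chordal graph, all tests are covering, and $p=\lceil m/\omega\rceil$.*
2. *$H$ is edgeless, tests are arbitrary, and $p=\lfloor m/n\rfloor$.*

*If $p$ exceeds an absolute constant, the algorithm needs $\Omega(n\log\log p)$ tests. If, in addition, each test mentions at most $b$ variables of $W$, it needs at least $n\log_3p/(2b)$ tests.*

For fixed $\omega$ and $n\ge\log^2m$, the deterministic complexity with covering tests is therefore $\Theta(n\log\log m)$ on every sibling graph. With arbitrary tests, the same order holds on the edgeless graph if also $n\le m^{1-\varepsilon}$ for a fixed $\varepsilon>0$. In both cases, reaching this order requires tests that mention $\Omega(\log m/\log\log m)$ variables of $W$ at once. No variable-by-variable procedure can attain it.

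### Unbounded Cliques

Put $\ell=m-1$. Let $H_m$ consist of a clique $u_1,\dots,u_\ell$ and an independent set $v_1,\dots,v_\ell$, where $u_a$ is adjacent to $v_c$ iff $a<c$. This graph is chordal and has $\omega=m-1$. Its $m$ maximal cliques are $\{u_1,\dots,u_\ell\}$ and the sets $\{v_c,u_1,\dots,u_{c-1}\}$.

**Theorem 4.** *Let $H=H_m$ and $n\ge m$. A randomized algorithm with arbitrary tests and error probability at most $\delta<1/2$ needs at least*
$$\left(\tfrac12-\delta\right)n\log m-O(n\log\log m)$$
*tests.*

For this sibling graph, sharing tests cannot bring the average cost below order $\log m$, however many variables there are.

### Non-Adaptive Tests

An algorithm is *non-adaptive* if it chooses all its tests before seeing any answer.

**Theorem 5.** *Let $H=H_m$ and $n\ge1$. A non-adaptive algorithm with arbitrary tests and error probability at most $\delta$ needs at least $(1-2\delta)\,n(m-1)$ tests.*

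The $n(m+2)$ tests in Theorem 1 can all be issued at once. In the worst case, a deterministic algorithm must therefore be adaptive to save more than three tests per variable over CF-ICG.

## Conclusion

With bounded sibling cliques, the descendant-identification step of CF-ICG can be reduced from $m+2$ tests per variable to an average of $O(\log\log m)$, once $n\ge\log^2m$. This order is optimal in the two deterministic settings of Theorem 3, and Theorem 4 rules it out for general sibling graphs.

We have not determined the best dependence on $\omega$. For bounded cliques, we also leave open whether randomization helps, and whether non-covering tests help outside the second setting of Theorem 3. All results count oracle calls after the local structure is known. Joint tests can need more data than pairwise tests, and we make no claim about sample complexity.

## Appendix: Proofs

In an $S$-first DAG, every edge entering $R$ comes from $P$, and no member of $P$ descends from $S$. This has two consequences.

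- **(P1)** A descendant of $S$ outside $R$ has no descendant in $P\cup R$.
- **(P2)** If $Y\notin R$ is an ancestor of $X\notin R$, then $C(Y)\subseteq C(X)$.

For (P2), note that if $C(Y)\ne\emptyset$, then every directed path from $Y$ avoids $R$ by (P1).

### Proof of Lemma 1

Suppose that $v\in C(X)\setminus Z$ for some $X\in T$. The defining path from $v$ to $X$, preceded by $S\to v$ if $v\ne S$, is directed and avoids $P\cup Z$. It is therefore open.

Conversely, take an open path from $S$ to some $X\in T$. Let $v$ be its last vertex in $R$, and let $w$ be the next vertex. If $w\to v$, then $w\in P$ is a conditioned non-collider, which is impossible. So $v\to w$, and hence $v\notin Z$. The first collider after $v$, if there were one, would be a descendant of $S$ outside $R$, and it would block the path by (P1). Thus the path is directed from $v$ onward, and $v\in C(X)\setminus Z$.

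This proves (1). The classification follows by substituting (1) into Theorem 1. ∎

### Proof of Lemma 2

Order $B$ by applying (F4) to the graph on $R$, starting from $S$. Orient $H$ from earlier to later vertices. Each vertex has at most $\omega-1$ parents in $H$, and they are pairwise adjacent. Color the vertices in order, avoiding the colors of parents and grandparents. At most $(\omega-1)+(\omega-1)^2<\omega^2$ colors are forbidden, so $\omega^2$ colors suffice. Let $\mathcal I$ consist of the unions of one or two color classes.

Within such a union, no vertex has two parents and there is no directed path of length two, since either would need three colors. Every component is therefore a star whose leaves share a color.

Given two non-adjacent siblings, take the union of their color classes. If their colors agree, this set induces no edges. If their colors differ and they lay in one star, one of them would be its center, and they would be adjacent. ∎

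### Proof of Proposition 1

Put $R'=P\cup R\cup W_0$. This set contains all parents of its members. Indeed, the parents of $R$ lie in $P\cup R$. A parent $Y\notin R$ of a member of $P\cup W_0$ has $C(Y)\subseteq B\setminus I$ by (P2). It is thus not a child of $S$, and so lies in $P\cup W_0$.

For $X\in T$, let $L_X$ be the set of ancestors of $X$ outside $R'$. Each $Y\in L_X$ has $C(Y)\subseteq C(X)\subseteq B$, so $Y\in W\setminus W_0$. It follows that
$$\emptyset\ne C(Y)\cap I\subseteq C(X)\cap I.$$
The sets $L_X$ are therefore pairwise disjoint.

We apply (F3). The ancestors of the mentioned variables form $R'\cup\bigcup_{X\in T}L_X$. After the conditioning set is deleted, the remaining vertices are
$$I\cup\bigcup_{X\in T}(L_X\setminus\{X\}).$$

Suppose that no $X\in T$ has a source set meeting both sides. Assign each $L_X$ to the side, $I'$ or $I''$, that $C(X)$ meets. The remaining vertices of any family then lie on one side:

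- For a vertex of $P\cup\{S\}\cup W_0$, no member of its family remains.
- For a sibling, the remaining members form a clique of $H[I]$.
- For a vertex of $L_X$, they lie in $L_X\cup(C(X)\cap I)$.

No moral edge joins the two sides, so (2) holds.

Conversely, suppose that $C(X)$ contains $a'\in I'$ and $a''\in I''$. The interior vertices of their defining paths have source sets that meet $I$, so they lie in $L_X\setminus\{X\}$. The two vertices that precede $X$ on these paths are equal or morally adjacent. Hence $a'$ and $a''$ remain connected, and (2) fails. ∎

### Proof of Theorem 2

**Correctness.** A variable marked during refinement has a source set meeting both $I_{\sigma0}$ and $I_{\sigma1}$, so it is split. Members of a group with $|\sigma|=k$ are not split. Every other final group has at most $k$ members, so the sets $T_i$ exist.

Among the strings of the final groups, none is a prefix of another. Their sets $I_\sigma$ are therefore disjoint, and Proposition 1 applies to every subset of every $T_i$. An active variable is split iff its source set meets two components whose codes differ in some position. So exactly the split variables are marked. Lemmas 1 and 2 now justify Step 3.

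**Halving.** Arrange the $s$ items in a balanced binary tree. Test the root, and test both children of every positive internal node. Level $i$ has at most $\min(2^i,d)$ positive nodes, and summing over the levels gives (3). Every defective receives a singleton test.

**One refinement.** For $e\in\{0,1\}$, the members of $G\setminus G_e$ are the defectives for (1) with $Z=(B\setminus I)\cup I_{\sigma e}$. Run the two halving searches alternately, one test at a time, until one finishes. Then test each defective that it found for membership in the other part. These last tests at most double the cost. The total is bounded by (3) with
$$s=|G|,\qquad d=s-\max(|G_0|,|G_1|).$$

**One batch.** Groups whose strings have the same length are disjoint, so fewer than $k$ of them have more than $k$ members. There are thus at most $k^2$ refinements, and the constant terms in (3) sum to $O(k^2)$.

For the other term, charge $\log(2s/d)$ to each of the $d$ variables outside the larger part, breaking ties arbitrarily. A variable that is marked at this refinement pays at most $\log(2k^2)$, and this happens to it only once. A variable that enters the smaller part, of size $s'\le\min(d,s/2)$, pays
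$$\log(2s/d)\le1+\log(s/s')\le2\log(s/s').$$
Its group never grows, so these payments total at most $2\log k^2$.

Joint testing runs at most $k^2$ searches and finds each variable at most once. By (3), it costs $O(k^2)$ plus $O(\log k)$ per variable.

**Total.** There are at most $n/k^2+1$ batches, so each $I$ costs $O(n\log k+k^2)$ tests. Summing over $\mathcal I$ gives the stated bound. Tests (1) do not condition on $S$, and tests (2) mention every sibling, so all tests are covering. All other work takes polynomial time. ∎

### Instances for the Lower Bounds

Join $S$ to every vertex of a chordal graph $H$. Orient the result along a search from $S$ as in (F4), which creates no v-structures. An *extension* is a DAG obtained by adding $W$, together with edges that point into $W$ and do not start at $S$.

Reorienting $R$ along a search from any other vertex preserves acyclicity and the v-structures. By (F1), every edge within $R$ is undirected in the CPDAG. All extensions therefore have the same local structure. Each is $S$-first, so Lemma 1 applies to it.

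**Lemma 3.** *Suppose that every v-structure of an extension has its collider in a set $\mathcal X\subseteq W$ of sinks. Given a test, delete the unmentioned members of $\mathcal X$, and let $\Gamma$ be the moral graph of the remaining DAG. Then $A\perp A'\mid Z$ iff $\Gamma-Z$ has no path from $A$ to $A'$.*

*Proof.* Delete the remaining non-ancestors of the mentioned variables one at a time, always choosing a sink. None belongs to $\mathcal X$, so each has pairwise adjacent parents. Each deletion thus removes from the moral graph only an unmentioned vertex whose neighbors form a clique. This does not affect separation, and (F3) applies to the final graph. ∎

### Proof of Theorem 3

In the first setting, (F4) shows that $H$ is $\omega$-colorable and has at least $m$ vertices. It therefore has an independent set of size $p$, which we take as the *pool* of every variable. In the second setting, give the variables pairwise disjoint pools of $p$ siblings each.

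Consider the extensions in which $W=\{X_1,\dots,X_n\}$ and the parents of $X_i$ form a nonempty subset $C_i$ of its pool. By Lemma 1, $X_i$ is a definite descendant iff $|C_i|\ge2$.

**Reduction to OR queries.** An *OR query* specifies a partition of $B$ into at most three parts and Boolean functions $f_1,\dots,f_n$. Each $f_i(C)$ is nondecreasing in $C$ and depends only on which parts $C$ meets. The answer is $\bigvee_i f_i(C_i)$. We use Lemma 3 with $\mathcal X=W$ to simulate each allowed test by at most two OR queries.

Suppose that $S\notin Z$. Then $R\setminus Z$ is connected, and every other vertex of $\Gamma-Z$ is either attached to it or isolated. Dependence holds iff each of $A$ and $A'$ contains a vertex of $R$ or some $X_i$ with $C_i\not\subseteq Z$. Two OR queries decide this.

Suppose that $S\in Z$. In the first setting, every vertex of $\Gamma-Z$ lies in $A\cup A'$. In the second, $\Gamma-Z$ is a disjoint union of cliques. In both settings, dependence holds iff a single edge joins $A$ to $A'$. Such an edge is either a known edge of $H$, or lies within $\{X_i\}\cup C_i$ for a mentioned $X_i$. One OR query decides this, with parts $A\cap B$, $A'\cap B$ and the rest of $B$.

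In these simulations, $f_i\equiv0$ whenever $X_i$ is not mentioned. It remains to bound the worst-case number $q$ of OR queries.

**The adversary.** Put $t=\lceil\sqrt{\log p}\,\rceil$ and $h=\lceil n/2\rceil$. The adversary keeps sets $K_i$, initially the pools, and a set $\Phi$ of *frozen* indices, initially empty. It keeps all its answers correct for every instance with
$$C_i=K_i\quad(i\in\Phi),\qquad\emptyset\ne C_i\subseteq K_i\quad(i\notin\Phi).$$
Given a query, it computes $E=\{i:f_i(K_i)=1\}$ and makes one of three moves.

1. If $E$ meets $\Phi$, it answers 1.
2. If $E\cap\Phi=\emptyset$ and $|E|\ge t$, it freezes one of the $t$ smallest members of $E$ and answers 1.
3. Otherwise, it replaces each $K_i$ with $i\in E$ by its largest intersection with one part, breaking ties by a fixed rule. It answers $\bigvee_i f_i(K_i)$ for the new sets.

The first two moves clearly preserve the invariant. After the third, $f_i(C_i)=f_i(K_i)$ for $i\in E$, because both sets meet just the same one part. For $i\notin E$, both values are 0 by monotonicity.

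When the algorithm stops, every unfrozen index has $|K_i|=1$, since otherwise the class of $X_i$ would be undetermined. Each such index has belonged to $E$ in at least $\log_3p$ moves of type 3.

**Counting.** If some play freezes fewer than $h$ indices, then $qt\ge(n/2)\log_3p$. This gives $q=\Omega(n\sqrt{\log p})$, which suffices.

Otherwise, each of the $t^h$ sequences of choices leads to $h$ freezes. Stop the play at the $h$th freeze, and record the sequence of move types and the set $\Phi$. By induction, the move types alone determine all queries, all answers, and all sets $K_i$ and $E$.

Let $E_1,\dots,E_h$ be the sets $E$ at the freezing moves. The index frozen at the $r$th such move belongs to $E_r$. It belongs to none of $E_{r+1},\dots,E_h$, because a freezing move requires $E\cap\Phi=\emptyset$. Every member of $\Phi$ was therefore frozen at its last appearance in this list. So the record determines all the choices, and
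$$t^h\le3^{q+1}2^n.$$
For large $p$, this gives $q=\Omega(n\log\log p)$.

Finally, if each test mentions at most $b$ variables of $W$, then $|E|\le b$ for every query. An adversary that always makes move 3 forces $qb\ge n\log_3p$. The number of tests is at least $q/2$. ∎

### Proof of Theorem 4

We show that a correct algorithm yields a short encoding of a random instance.

**Instances.** Put $\nu=\lfloor n/2\rfloor$. Let $W$ consist of $X_1,\dots,X_\nu$ and $Y_1,\dots,Y_\nu$, with one isolated vertex if $n$ is odd. Let $\Lambda$ be the set of pairs $(x,y)\in[\ell]^\nu\times[\ell]^\nu$ in which $y$ is a rearrangement of $x$. There are at most $2^{\nu+\ell}$ multisets of size $\nu$ from $[\ell]$, so the Cauchy–Schwarz inequality gives
$$\log|\Lambda|\ge2\nu\log\ell-\nu-\ell.\tag{4}$$
Call $x_i$ the *label* of $X_i$, and $y_j$ the label of $Y_j$. Define an extension $D(x,y)$ as follows.

- A $Y$-variable of label $c$ has parents $u_1,\dots,u_c$.
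- An $X$-variable of label $c$ has parents $v_c,u_1,\dots,u_{c-1}$ and all $Y$-variables of label less than $c$.

All source sets are cliques of $H_m$.

For each $(x,y)$, fix a perfect matching between $X$-variables and $Y$-variables with equal labels. Consider a matched pair $(X,Y)$ of label $c$. Adding the edge $Y\to X$ puts $u_c$ into $C(X)$, which already contains $v_c$. This makes $X$ a definite descendant.

Call the pair *detected* if the added edge changes the answer to some test in the run on $D(x,y)$. If the pair is not detected, the algorithm gives the same output on both DAGs and errs on one. Each pair is therefore detected with probability at least $1-2\delta$. Fix the algorithm's coins so that, for uniform $(x,y)\in\Lambda$, the expected number of detected pairs is at least $(1-2\delta)\nu$.

**What a detecting test reveals.** Take a test that detects $(X,Y)$, and let $T$ be the set of $X$-variables it mentions. Lemma 3 applies to both DAGs, with $\mathcal X=\{X_1,\dots,X_\nu\}$. Let $\Gamma$ be its graph for $D(x,y)$, and let $F$ be the family of $X$ in $D(x,y)$ with $Z$ removed.

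The added edge can only join $Y$ to the clique $F$ in $\Gamma-Z$. It follows that $X\in T$, $Y\notin Z$, $F\ne\emptyset$, and $A$ and $A'$ are separated in $\Gamma-Z$. Call a vertex *left* if it is connected to $A$ in $\Gamma-Z$, and *right* if it is connected to $A'$. No vertex is both. After exchanging $A$ and $A'$ if necessary, $Y$ is left and all of $F$ is right. Two facts follow.

- **(a)** $u_a\in Z$ for all $a<c$. Otherwise $u_a$ would lie in $F$ and be adjacent to $Y$.
- **(b)** If $X'\in T$ has label greater than $c$, then all members of its family outside $Z$ are left. This is because the family contains $Y$.

*Case 1: some $Y$-variable outside $Z$ has label less than $c$.* That variable lies in $F$, so it is right. It is also a parent of every $X$-variable of label greater than $c$. By (b), $c$ is the largest label in $T$.

If $u_c\notin Z$, then (a) shows that the following statement is true and is tight for $X$.

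> **(I)** Every member of $T$ has label at most $\min\{a:u_a\notin Z\}$.

If $u_c\in Z$, then all parents of $Y$ lie in $Z$, and $Y$ has no child in $T$. So $Y$ is isolated in $\Gamma-Z$, and hence $Y\in A$. A $Y$-variable in $A$ with label less than $c$ would lie in $F$, which is impossible. The following statement is thus true and is tight for $Y$.

> **(II)** Every $Y$-variable in $A$ has label at least $\max\{x_i:X_i\in T\}$.

*Case 2: every $Y$-variable outside $Z$ has label at least $c$.* By (a), $F\subseteq\{X,v_c\}$.

If $S\notin Z$ and $v_c\notin Z$, then $S$ is right, and so is every $v_a\notin Z$. By (b), the maximum in the next statement equals $c$. The statement is thus true and is tight for $Y$.

> **(III)** Every $Y$-variable outside $Z$ has label at least $\max\{x_i:X_i\in T,\ v_{x_i}\notin Z\}$.

Suppose instead that $S\in Z$ or $v_c\in Z$. Let $N$ consist of $v_c$ and the members of $T$ with label $c$. The neighbors of $N$ in $\Gamma$ are the $u_a$ with $a<c$, the $Y$-variables of label less than $c$, and $S$. The first two kinds lie in $Z$, and within $N$ only $v_c$ is adjacent to $S$. The component of $F$ in $\Gamma-Z$ therefore lies inside $N$, so $A'$ meets $N$. By (b), the maximum in the next statement equals $c$. The statement is thus true and is tight for $Y$.

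> **(IV)** Every $Y$-variable outside $Z$ has label at least $\max\{x_i:X_i\in T,\ \{X_i,v_{x_i}\}\cap A'\ne\emptyset\}$.

**Encoding.** Suppose that the algorithm makes at most $q$ tests. We may assume $q\le n\log m$. For each detected pair, choose one *witness* as above. It consists of the index of a detecting test, the order of $A$ and $A'$, and one of (I)–(IV), so there are at most $8q$ possible witnesses. Call $X$ *pinned* if the pair's witness has type (I), and call $Y$ pinned otherwise.

Describe $(x,y)$ by four items:

1. the sequence of answers, which has at most $2^q$ possible values;
2. the set of chosen witnesses;
3. the set of pinned variables;
4. the labels of the unpinned variables.

This description determines $(x,y)$. First, the answers determine the tests. Next, the label of a pinned $X$-variable is the least upper bound that the witnesses of type (I) place on it. Now $x$ is known, so the bounds in (II)–(IV) can be computed. Finally, the label of a pinned $Y$-variable is the greatest lower bound that these witnesses place on it.

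Taking entropies for uniform $(x,y)$ gives
$$\log|\Lambda|\le q+\log\sum_{i\le\nu}\binom{8q}{i}+2\nu+\bigl(2\nu-(1-2\delta)\nu\bigr)\log\ell.$$
The sum is at most $(8en\log m/\nu)^\nu=2^{O(n\log\log m)}$. Using (4) and $\ell\le n$, we obtain
$$q\ge(1-2\delta)\nu\log\ell-O(n\log\log m)=\left(\tfrac12-\delta\right)n\log m-O(n\log\log m).\qquad∎$$

### Proof of Theorem 5

Write $W=\{X_1,\dots,X_n\}$. For $i\in[n]$ and $c\in[\ell]$, give $X_i$ the parents $v_c,u_1,\dots,u_{c-1}$. Give every other member of $W$ the parents $B\cup\{X_i\}$. Adding $u_c\to X_i$ changes $X_i$ from a possible to a definite descendant. With probability at least $1-2\delta$, the algorithm's list must therefore contain a test that distinguishes these two DAGs.

If a test mentions some $X_j$ with $j\ne i$, the two moral graphs in (F3) coincide, because $B\cup\{X_i\}$ is a clique in both. They also coincide if the test mentions no member of $W$. A distinguishing test thus mentions $X_i$ and no other member of $W$.

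Delete the other members of $W$, which are unmentioned sinks, and apply Lemma 3. The added edge joins $u_c$ to the family of $X_i$. This can change connectivity only if $u_c\notin Z$. It also requires $u_a\in Z$ for all $a<c$, since otherwise $u_a$ already connects $u_c$ to that family. Hence $c=\min\{a:u_a\notin Z\}$.

Each test therefore distinguishes the two DAGs for at most one pair $(i,c)$. The distribution of the list does not depend on the DAG. Summing over the $n(m-1)$ pairs proves the bound. ∎
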